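# Pathwise Stability of Exact-Score Reverse Diffusion: The Sharp Dimension Exponent and the Cost of Following a Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors in the exponent, how strongly the exact-score reverse diffusion can amplify an error on a typical path. We consider the variance-exploding reverse SDE for data in the ball of radius $\sqrt d$ in $\mathbb R^d$, while the noise variance decreases from $1$ to $1/2$. Global Lipschitz estimates give the factor $e^{O(d)}$. We show that $e^{O(\sqrt d)}$ holds for every such data law, with any fixed probability below one. The main result is a matching example: a finitely supported law whose amplification is at least $\exp(\sqrt d/\operatorname{polylog}d)$ with probability tending to one. For this law, any method that sees only the initial state and the Brownian path at $\exp(\sqrt d/\operatorname{polylog}d)$ predetermined times misses the endpoint by more than $d^{1/5}$, with probability tending to one. Conversely, $e^{O(\sqrt d)}$ fixed-point-corrected steps give accuracy $e^{-\sqrt d}$ with probability at least $0.9$ for every law in the class.

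**Keywords:** reverse-time diffusion; pathwise stability; fixed point correction; strong approximation; stochastic localization; random codes

## 1. Introduction

Score-based samplers integrate a reverse-time stochastic differential equation [2]. Their numerical error is often studied by driving two trajectories with the same Brownian motion. Alagöz [1] uses this coupling for implicit steps that are solved by finitely many fixed point corrections. In that analysis, a local solver error is converted into an endpoint error through a factor exponential in the global Lipschitz constant of the drift. Similar factors occur in Wasserstein analyses for bounded data [3,4]. For data of norm $\sqrt d$, they have size $e^{\Theta(d)}$ even if the noise variance is only halved.

This factor decides what a small residual certifies. Already in the two-dimensional experiments of [1], the residual falls much faster than the gap between coupled trajectories. The purpose of this paper is to find the true worst-case size of the factor for exact scores. It is $\exp(d^{1/2+o(1)})$.

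The question differs from convergence in distribution, for which $\widetilde O(d)$ Euler-type steps suffice [5] and $\widetilde O(\sqrt d)$ score queries suffice for a more elaborate sampler [6]. Pathwise derivatives have been bounded for log-concave and other structured targets [7], and amplification has been computed for a binary mixture [8]. General SDEs can be very hard to approximate pathwise [9], but those examples choose the drift freely. A score is much more rigid, because one measure determines it at all times. We know of no published result that determines the dimension exponent for score drifts.

The contributions are as follows. All concern the exact-score SDE, data of norm at most $\sqrt d$, and noise variances in $[1/2,1]$.

- We bound the endpoint error by $e^{O(\sqrt d)}$ times the sum of the initialization error, the implicit residuals and a discretization term, when that sum is sufficiently small (Theorem 1).
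- We construct a law for which the derivative of the flow has norm at least $\exp(\sqrt d/\operatorname{polylog}d)$ with probability tending to one (Theorem 2).
- We show that the worst-case number of predetermined steps needed for pathwise accuracy is $\exp(d^{1/2+o(1)})$, at every tolerance between $e^{-\sqrt d}$ and $d^{1/5}$ and for any number of inner corrections (Theorem 3).

The upper bound is the easy direction. It rests on a known bound for the integrated posterior covariance [5,6]. The lower bound is the main work.

A random code is identified by the reverse diffusion in a short burst, during which one direction is stretched. Such transitions are studied in [10] and underlie the query lower bounds of [6,11]. About $\sqrt d$ codes of dimension about $\sqrt d$ fit into $\mathbb R^d$. If they are independent, their stretching factors act in orthogonal directions and do not multiply. We therefore couple every pair of codes weakly. Two martingale estimates then show that a perturbation that stops growing can be neither spread over many codes nor concentrated on a few.

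We use the standard planting and cavity methods [12,13] for the posterior. The final reduction resamples the Brownian path between observation times, as in [14,15].

## 2. Reverse-Time Diffusion Dynamics

Let $\mathcal P_d$ be the set of laws supported in $\{|x|\le\sqrt d\}$. For $X\sim p_0\in\mathcal P_d$, put $p_t=p_0*\mathcal N(0,tI)$ and $b(x,t)=\nabla\log p_t(x)$. We study

$$dY_\tau=b(Y_\tau,1-\tau)\,d\tau+dB_\tau,\qquad Y_0\sim p_1,\qquad 0\le\tau\le\tfrac12. \tag{1}$$

The endpoint has law $p_{1/2}$. For finitely supported $p_0$, this is an isotropic Gaussian mixture, as in the exact-score experiments of [1]. Let $J=\partial Y_{1/2}/\partial Y_0$, with $B$ held fixed. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $c,C$ denote absolute constants.

We use the stochastic localization form of (1) [16,17]. Let $m_s(z)$ and $\Gamma_s(z)=\nabla m_s(z)$ be the mean and covariance of the law proportional to $e^{\langle z,x\rangle-s|x|^2/2}p_0(dx)$. With $s=1/t$, we have $b(x,t)=s(m_s(sx)-x)$. The process $Z_s=sY_{1-1/s}$ has the law of $sX$ plus an independent Brownian motion. In its own filtration,

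$$dZ_s=m_s(Z_s)\,ds+dW_s,\qquad d\,\mathbb E[f\mid Z_s]=\operatorname{Cov}(f,X\mid Z_s)\cdot dW_s \tag{2}$$

for bounded $f=f(X)$, where $W$ is a Brownian motion. We abbreviate $\Gamma_s(Z_s)$ to $\Gamma_s$.

An infinitesimal perturbation of $Z$ solves $\dot u=\Gamma_su$. Since $\Gamma\succeq0$, its norm is nondecreasing. So is the distance between two solutions of (2) with the same noise.

If $|\langle u,x\rangle|\le a$ on the support of $p_0$, then tilting by $u$ changes the posterior density by a factor between $e^{-2a}$ and $e^{2a}$. A variance is a minimum over centerings, so

$$e^{-2a}\Gamma_s(z)\preceq\Gamma_s(z+u)\preceq e^{2a}\Gamma_s(z). \tag{3}$$

**Proposition 1 (Integrated covariance).** For every $p_0\in\mathcal P_d$,
$$0\le\log\|2J\|\le\int_1^2\|\Gamma_s\|\,ds,\qquad \mathbb E\int_1^2\|\Gamma_s\|\,ds\le\sqrt d.$$

**Proof.** The first claim follows from $\dot u=\Gamma_su$. By (2), $dm_s=\Gamma_s\,dW_s$, so $\mathbb E\int_1^2|\Gamma_s|^2ds\le\mathbb E|X|^2\le d$. Cauchy–Schwarz gives the second claim, as in [6, Eq. (1.3)]. ∎

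## 3. Fixed-Point-Corrected Schemes and Residual Control

Let $h=1/(2N)$ and $t_j=\frac12+jh$. Let $\Delta B_j$ be the Brownian increment for the step from $t_{j+1}$ to $t_j$. The scheme of [1] with $M$ corrections sets $X_j=X_j^{(M)}$, where
$$X_j^{(0)}=X_{j+1}+hb(X_{j+1},t_{j+1})+\Delta B_j,\qquad X_j^{(m+1)}=X_{j+1}+hb(X_j^{(m)},t_j)+\Delta B_j.$$
For any sequence $X_N,\dots,X_0$, define the residuals
$$\mathcal R_j=X_j-X_{j+1}-hb(X_j,t_j)-\Delta B_j.$$

**Theorem 1 (Pathwise error decomposition).** Let $p_0\in\mathcal P_d$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every sequence for which
$$\mathcal E:=|X_N-Y_0|+\sum_j|\mathcal R_j|+\sqrt h\le e^{-C\sqrt d/\eta}$$
satisfies $|X_0-Y_{1/2}|\le e^{C\sqrt d/\eta}\mathcal E$.

**Proof.** For large $C$, we may assume $h\le1/(20d^4)$. Let $y_j=Y_{1-t_j}$, and let $\mathcal D_j$ be the residuals of this sequence. Along the exact path, $b=sm_s-Z_s$ has differential $(s\Gamma_s-I)dW_s$. Hence $\mathbb E\sum_j|\mathcal D_j|\le Cd\sqrt h$.

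The drift is globally $4d$-Lipschitz. By (3), on the ball of radius $1/(6\sqrt d)$ around $y_j$, its Lipschitz constant is at most $L_j=2+8\|\Gamma_{1/t_j}\|$. The derivatives of $\Gamma_s(z)$ in $z$ and $s$ are bounded by $Cd^{3/2}$ and $Cd^2$. Proposition 1 therefore gives
$$\mathbb E\sum_jhL_j\le C\sqrt d+Cd^2\sqrt h\le C\sqrt d.$$
With probability at least $1-\eta$, both sums are at most $2/\eta$ times these bounds.

Put $e_j=|X_j-y_j|$. The global Lipschitz bound gives $e_j\le2(e_{j+1}+|\mathcal R_j|+|\mathcal D_j|)$. If the right side is at most $1/(6\sqrt d)$, the local bound improves this to
$$e_j\le e^{2hL_j}(e_{j+1}+|\mathcal R_j|+|\mathcal D_j|).$$
By backward induction, the hypothesis on $\mathcal E$ ensures that the improvement applies at every step. Iterating it proves the claim. ∎

**Corollary 1 (Sufficient number of steps).** For every $p_0\in\mathcal P_d$ and $M\ge0$, the corrected scheme with $X_N=Y_0$ and $N\ge e^{C\sqrt d}$ satisfies $|X_0-Y_{1/2}|\le e^{-\sqrt d}$ with probability at least $0.9$.

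**Proof.** We have $|b(x,t)|\le2(\sqrt d+|x|)$ and $|\partial_tb(x,t)|\le Cd^2(1+|x|)$. By the discrete Gronwall inequality, all iterates are bounded by $C(\sqrt d+|Y_0|+\sup|B|)$. Also,
$$|\mathcal R_j|=|X_j^{(M+1)}-X_j^{(M)}|\le(4dh)^M|X_j^{(1)}-X_j^{(0)}|.$$
Thus $\mathbb E\sum_j|\mathcal R_j|\le Cd^3\sqrt h$. Apply Markov's inequality and Theorem 1. ∎

## 4. A Coupled Mixture and Local Posterior Analysis

### 4.1. Construction

Let $K$ be a sufficiently large absolute integer, and let the integer $\lambda$ tend to infinity. Set
$$\ell=\lceil\log\lambda\rceil^2,\qquad A=\ell^K,\qquad T=100\ell,$$
$$\rho=A^{24},\quad\kappa=A^{-23},\quad\chi=\kappa\sqrt\rho=A^{-11},\quad\varepsilon=A^{-8},\quad n=\rho\lambda,\quad k=A^{17}\lambda.$$
Roughly $\rho$ codes will be in transition at any time, and each pair will interact with strength $\kappa$. The choice $\chi\ll1$ makes the posterior tractable, while $\kappa\rho=A\gg1$ causes the instability.

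We write $x\lesssim y$, or $x=\widetilde O(y)$, if $|x|\le\ell^Cy$ for large $\lambda$, with $C$ independent of $K$. A probability is *negligible* if it is $O(e^{-c\ell})$. A union of polynomially many negligible events is negligible.

A *label* is an integer $c\in[e^{\lambda/4},e^{4\lambda}]$. It has probability $p(c)=1/(Hc)$, where $H\sim15\lambda/4$. A *candidate* is a pair $\alpha=(i,c)$ consisting of a block $i\le n$ and a label. We write $\alpha\in i$ if $\alpha$ belongs to block $i$.

Draw independent uniform unit vectors $a_\alpha\in\mathbb R^k$ and independent labels $\xi_i\sim p$. Put $\sigma_{(i,c)}=\mathbf 1\{\xi_i=c\}$. For unordered pairs of candidates in different blocks, let

$$g_{\alpha\beta}=\kappa\sigma_\alpha\sigma_\beta+\tilde g_{\alpha\beta}, \tag{4}$$

where the $\tilde g_{\alpha\beta}$ are independent standard Gaussians. Define
$$X=(X_1,\dots,X_n),\qquad X_i=a_{(i,\xi_i)}.$$
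The data law $\mu$ will be the conditional law of $X$ given a suitable value of $(a,g)$. Under it, a label sequence has probability proportional to
$$\prod_ip(c_i)\,\exp\Big(\kappa\sum_{i<j}g_{(i,c_i),(j,c_j)}\Big).$$

Let $Z_s$ be $sX$ plus an independent Brownian motion. Unless stated otherwise, covariances refer to the posterior given $(a,g,Z_s)$. We will follow $Z$ from time $\lambda$ to time $2\lambda$. The exponential growth will be proved between the times
$$s_0=\frac{\lambda}{1-\delta},\qquad s_e=\lambda+\lambda A^{-31},\qquad\text{where }\delta=\exp\Big(-\frac{\lambda A^{-31}}{10T}\Big).$$

A union bound shows that, outside probability $e^{-\lambda}$,

$$|\langle a_\alpha,a_{\alpha'}\rangle|\le\varepsilon\quad\text{for distinct candidates in the same block}. \tag{5}$$

Under (5), any specified candidate is quickly accepted or rejected. Indeed, if $D_s$ is the posterior variance of $\sigma_\alpha$, then $|\operatorname{Cov}(\sigma_\alpha,X)|\ge(1-\varepsilon)D_s$. By (2) and Itô's formula, $\sqrt{D_s}$ has drift at most $-\sqrt{D_s}/10$. Therefore

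$$\mathbb E\big[\sqrt{D_{s+\Delta}}\mid\text{observations up to }s\big]\le e^{-\Delta/10}. \tag{6}$$

This holds for any prior on the labels.

### 4.2. A Single Block

Consider one block, with label $\xi\sim p$ and observation $z=Z_s$, where $s=\lambda+o(\lambda)$. Suppose that we also observe $\eta_c=\gamma\mathbf 1\{c=\xi\}+\mathcal N(0,\gamma)$, with independent noises and $0\le\gamma=o(\lambda)$. Let $\pi$ be the posterior probability vector, and put $\Lambda_s=\log(\pi_\xi/(1-\pi_\xi))$. Probabilities below include the randomness of the codewords.

**Lemma 1 (One-block estimates).**

(a) For every interval $I$, $\mathbb P(\Lambda_s\in I)\le|I|/H+O(e^{-c\lambda})$. Equality holds up to this error for $I=[-\log2,\log2]$.

(b) The probability that two labels have posterior weight at least $A^{-2}$ is $\widetilde O(A^4/\lambda^2)$.

(c) Outside negligible probability, $\|\operatorname{Cov}_\pi(a)\|\lesssim|\pi|+1/\lambda$.

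(d) Given $\xi$ and all observations up to $s$, the mean of $e^{\Lambda_{s+\Delta}-\Lambda_s}$ is at most $e^{4\Delta}$.

**Proof.** For $c\ne\xi$, put
$$L_c=e^{\langle a_c,z\rangle+\eta_c-\gamma/2}\Big/\int e^{\langle a,z\rangle}da,$$
where $da$ is the uniform law on the sphere. Let $L_*$ be the same expression at the true label. Given $z$, the $L_c$ are i.i.d. with mean one. Complete the family with a further independent copy $L_\xi$. Then $\mathcal L=(z,L_*,(L_c)_c)$ is independent of $\xi$.

Put $\bar L=\sum_cp(c)L_c$. Since $\mathbb E[p(\xi)L_\xi/\bar L]\le\max p\le e^{-\lambda/4}$, outside probability $e^{-\lambda/8}$ we have

$$\Lambda_s=\log\frac{L_*}{H\bar L}-\log\xi+O(e^{-\lambda/8}). \tag{7}$$

The variable $\log\xi$ gives mass $|I|/H+O(e^{-\lambda/4})$ to each interval $I\subset[\lambda/4,4\lambda]$. This proves the upper bound in (a).

Next use $1\le\int e^{\langle a,x\rangle}da\le e^{|x|^2/2k}$. Outside probability $e^{-c\lambda}$, we have $|z|^2/k\le1.05\lambda$, $\log L_*\in[0.45\lambda,1.1\lambda]$, and $\mathbb E[L_c^2\mid z]\le e^{2.2\lambda}$. Labels above $e^{3\lambda}$ have total mass greater than $1/4$. Chebyshev's inequality for these labels, and Markov's inequality, give $1/5\le\bar L\le e^{\lambda/10}$ outside probability $e^{-c\lambda}$. The first term of (7) then lies in $[0.3\lambda,2\lambda]$, which completes (a).

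For (b), given two such labels, the true label is one of them with probability at least $A^{-2}$. In that case $|\Lambda_s|\le2\log A$. Apart from the exceptional events above, we also have $\max_cp(c)L_c\ge A^{-2}/6$. This last event depends only on $\mathcal L$, and its probability is at most
$$\sum_c\mathbb P\big(L_c\ge HcA^{-2}/6\big)\le6A^2/H.$$
Applying (7) conditionally on $\mathcal L$ supplies a further factor $\widetilde O(1/\lambda)$ and proves (b).

For (c), condition on $z,\xi,\eta$ and all $\langle a_c,z\rangle$. The components $a_c^\perp$ orthogonal to $z$ are independent and rotationally symmetric. The matrix Chernoff inequality [18] states that a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $q$, has norm above $x$ with probability at most $k2^{-x/q}$, provided $x$ is at least $2e$ times the norm of its mean. It gives
$$\Big\|\sum_c\pi_ca_c^\perp(a_c^\perp)^{\mathsf T}\Big\|\lesssim1/k+\max_c\pi_c.$$
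The variance parallel to $z$ is at most $\sum_c\pi_c(\langle a_c,z\rangle-s)^2/|z|^2$. Since $\langle a_\xi,z\rangle-s\sim\mathcal N(0,s)$, Jensen's inequality for an exponential moment bounds the numerator by $\widetilde O(s)$. Also $|z|^2\ge sk/2$, outside negligible probability. This proves (c).

Finally, let $m'$ be the posterior mean at time $s$ with the true label excluded. Jensen's inequality gives
$$\Lambda_{s+\Delta}-\Lambda_s\le\langle a_\xi-m',Z_{s+\Delta}-Z_s\rangle.$$
The right side is conditionally Gaussian, with mean at most $2\Delta$ and variance at most $4\Delta$. This proves (d). ∎

### 4.3. Weakly Coupled Blocks

We use Gaussian hypercontractivity [19] in the following form. If $f=\sum_jf_j$ is the Wiener chaos expansion of a Euclidean-valued function, then

$$\|f\|_{L^q}^2\le\sum_j(q-1)^j\|f_j\|_{L^2}^2\qquad(q\ge2). \tag{8}$$

In particular, a Gaussian polynomial of degree at most two is $\widetilde O(\|f\|_{L^2})$ outside probability $e^{-\ell^3}$.

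**Lemma 2 (Covariance expansion).** Suppose that at most $n$ probability vectors $\pi_i$ satisfy

$$\sum_\alpha\pi_\alpha\mathbf 1\{\pi_\alpha\ge e^{-x}\}\le\rho'(1+x)\quad(x\ge0),\qquad\rho\le\rho'\lesssim\rho. \tag{9}$$

Draw independent labels $\xi_i\sim\pi_i$, draw $g$ by (4), and consider the posterior given $g$. Let $F,G$ be Euclidean-valued functions of the labels in blocks $i\ne j$, centered under $\pi_i,\pi_j$. Put $[F]^2=\sum_{\alpha\in i}\pi_\alpha^2|F(\alpha)|^2$, and likewise for $G$. Outside probability $e^{-\ell^2}$,

$$|\mathbb E[F\mid g]|\lesssim\chi[F], \tag{10}$$

$$\operatorname{Cov}(F,G\mid g)=\kappa\sum_{\alpha\in i,\,\beta\in j}\pi_\alpha\pi_\beta\tilde g_{\alpha\beta}F(\alpha)\otimes G(\beta)+\widetilde O(\chi^3[F][G]). \tag{11}$$

**Proof.** *Step 1: overlap.* Let $R$ be the number of blocks on which two independent posterior samples agree. One sample may be replaced by $\xi$ without changing the law of $R$.

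Let $\mathcal Z$ be the likelihood ratio of $g$ relative to standard Gaussians, written as a sum over label sequences. Let $\mathcal Z_y$ be the part of the sum with exactly $y$ agreements with $\xi$. Then $\mathbb P(R=y)=\mathbb E[\mathcal Z_y/\mathcal Z]$ and $\mathbb P(\mathcal Z\le e^{-y})\le e^{-y}$. With $x=\kappa^2y+6$,
$$\mathbb E[\mathcal Z_y\mid\xi]\le e^{\kappa^2y^2/2-xy+D},\qquad D=\sum_i\log\big(1+e^x\pi_i(\xi_i)\big).$$
The summands of $D$ are independent and at most $x+1$. By (9),
$$\mathbb ED\le\rho'\int_0^\infty(1+v)\min(1,e^{x-v})\,dv\le\rho'x^2.$$
Hence $\mathbb Ee^{D/(x+1)}\le e^{2\rho'x}$. Since $\rho'\kappa^2=o(1)$, we obtain $\mathbb P(D>xy/2)\le e^{-y/4}$ for $y\ge100\rho'$. Off this event, $\mathbb E[\mathcal Z_y\mid\xi]\le e^{-3y}$. Thus $\mathbb P(R=y)\le3e^{-y/4}$ for such $y$.

Outside probability $e^{-\rho'}$, the posterior mean of $e^{R/8}$ is therefore at most $e^{14\rho'}$. With $q=\ell^3$, this implies

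$$\mathbb E\big[R^je^{3q\kappa^2R}\mid g\big]\lesssim\rho^j\qquad(0\le j\le3). \tag{12}$$

*Step 2: removal of two blocks.* Let $\nu$ be the posterior of the other blocks given only their mutual couplings. Condition on those couplings, and assume (12) for $\nu$. For $\alpha\in i$ or $\alpha\in j$, let $g_\alpha$ be the vector of its couplings to the other blocks. Let $\Xi_\alpha(\sigma)$ be $e^{\kappa\langle g_\alpha,\sigma\rangle}$ divided by its mean under standard Gaussians. Define
$$\mathcal S(F,G)=\sum_{\alpha\in i,\,\beta\in j}\pi_\alpha\pi_\beta\,F(\alpha)\otimes G(\beta)\,e^{\kappa g_{\alpha\beta}-\kappa^2/2}\,\nu(\Xi_\alpha\Xi_\beta).$$
The posterior mean of $F\otimes G$ is $\mathcal S(F,G)/\mathcal S(1,1)$.

Let $\mathbb P_0$ make all couplings touching $i$ or $j$ standard Gaussian. Their true conditional law has density $\mathcal S(1,1)$ relative to $\mathbb P_0$. By (12), this density has second moment $\widetilde O(1)$. By Cauchy–Schwarz, it suffices to prove estimates outside $\mathbb P_0$-probability $Ce^{-q}$.

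The last two factors in $\mathcal S$ have product $1+P_\alpha+P_\beta+Q_{\alpha\beta}$, where
$$P_\alpha=\nu(\Xi_\alpha)-1,$$
$$Q_{\alpha\beta}=\nu\big((\Xi_\alpha-1)(\Xi_\beta-1)\big)+(e^{\kappa g_{\alpha\beta}-\kappa^2/2}-1)\,\nu(\Xi_\alpha\Xi_\beta).$$
Terms with different indices are orthogonal under $\mathbb P_0$, in each chaos. Moreover, $\mathbb E_0[\Xi_\alpha(\sigma)\Xi_\alpha(\sigma')]=e^{\kappa^2R}$, and chaos $j$ contributes $(\kappa^2R)^j/j!$ to this expression. Thus (12) gives, in $L^2(\mathbb P_0)$,
$$P_\alpha=\kappa\langle g_\alpha,\nu(\sigma)\rangle+\widetilde O(\chi^2),$$
$$Q_{\alpha\beta}=\kappa g_{\alpha\beta}+\kappa^2\langle g_\alpha,\nu(\sigma\sigma^{\mathsf T})g_\beta\rangle+\widetilde O(\chi^3).$$
The leading terms have sizes $\widetilde O(\chi)$ and $\widetilde O(\chi^2)$, respectively. Here we used $\kappa\le\chi^2$.

Replacing $\kappa$ by $\kappa\sqrt{q-1}$, with $\nu$ fixed, multiplies chaos $j$ by $(q-1)^{j/2}$. By orthogonality, (8) and (12), the weighted sums of these terms obey the corresponding bounds outside probability $Ce^{-q}$.

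Normalize $[F]=[G]=1$. Centering removes $1+P_\alpha+P_\beta$ from $\mathcal S(F,G)$, and it removes $1+P_\beta$ from $\mathcal S(F,1)$. Also $\mathcal S(1,1)=1+\widetilde O(\chi)$. We obtain (10) and

$$\operatorname{Cov}(F,G\mid g)=\sum_{\alpha,\beta}\pi_\alpha\pi_\beta F(\alpha)\otimes G(\beta)\Big(\kappa g_{\alpha\beta}+\kappa^2\langle g_\alpha,\operatorname{Cov}_\nu(\sigma)g_\beta\rangle\Big)+\widetilde O(\chi^3). \tag{13}$$

*Step 3: improvement.* The quadratic term in (13) is $\widetilde O(\kappa^2|\operatorname{Cov}_\nu(\sigma)|)$. By (12), $|\operatorname{Cov}_\nu(\sigma)|\lesssim\rho$. This gives the preliminary bound $|\operatorname{Cov}(F,G\mid g)|\lesssim\chi^2[F][G]$.

Apply this preliminary bound and (10) to the reduced system, taking for $F,G$ the centered indicator vectors of its blocks. Since (9) implies $\sum_i|\pi_i|^2\lesssim\rho$, we get
$$|\operatorname{Cov}_\nu(\sigma)|^2\lesssim\sum_i|\pi_i|^2+\chi^4\Big(\sum_i|\pi_i|^2\Big)^2\lesssim\rho.$$
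The quadratic term is therefore $\widetilde O(\kappa^2\sqrt\rho)=\widetilde O(\chi^3)$. Finally, replacing $g$ by $\tilde g$ in the linear term costs at most $\kappa^2$. ∎

### 4.4. The Posterior on a Time Window

A *window* is an interval $[s_1,s_1+T]$ with integer $s_1\in[\lambda-\ell,s_e]$. Its *core* is $[s_1+\ell,s_1+\ell+1]$.

At time $s_1$, run the following decoder, starting from $S=\varnothing$. For $i\notin S$, form
$$\pi_i(c)\propto p(c)\exp\Big(\langle a_{(i,c)},Z_{s_1,i}\rangle+\kappa\sum_{j\in S}g_{(i,c),(j,\hat\xi_j)}\Big).$$
Add to $S$ every block in which some label has weight at least $1-e^{-\ell}$, and call that label $\hat\xi_i$. Repeat until no block is added.

At later times $s$ in the window, define $\pi_i=\pi_i(s)$ by the same formula, with $Z_s$ and the final $S$. Set $\pi_i=0$ for $i\in S$. Define
$$\mathcal B=\{\alpha:\pi_\alpha(s_1)\ge e^{-6\ell}\},\qquad\mathcal C=\{\alpha\in\mathcal B:\pi_\alpha(s_1)\le\lambda^{-4}\},$$
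$$r_i=|\pi_i|+\sum_{\alpha\in i\cap\mathcal B}\pi_\alpha+\frac1\lambda,\qquad y_\alpha=\pi_\alpha\Big(a_\alpha-\sum_{\alpha'\in i}\pi_{\alpha'}a_{\alpha'}\Big)\quad(\alpha\in i).$$
Thus $|\mathcal B|\le ne^{6\ell}$ and $r_i\le3$. The set $\mathcal C$ consists of candidates that are still unlikely at $s_1$ but may become relevant during the core.

For $\beta\in\mathcal B$ in block $j$, define test functions by $f_j^\beta=0$ and
$$f_i^\beta(\alpha)=g_{\alpha\beta}\mathbf 1\{\alpha\in\mathcal C,\ |g_{\alpha\beta}|\le\ell\}\qquad(\alpha\in i,\ i\ne j).$$
They are known at time $s_1$. Put
$$w_i^\beta=\operatorname{Cov}(f_i^\beta,X_i),\qquad\omega_\beta=\sum_{\alpha\in\mathcal C,\ \alpha\notin j}|y_\alpha|^2.$$

Write $\Gamma=\Gamma^{\rm d}+\Gamma^{\rm o}$ for the block-diagonal and off-diagonal parts. For block vectors, let $\|u\|_q=(\sum_i|u_i|^q)^{1/q}$.

Call a time in the window *good* if the following hold for all $\beta\in\mathcal B$.

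- **(G1)** $\sum_ir_i\lesssim\rho$, $\ \|\Gamma_{ii}\|\lesssim r_i$, and $\|\Gamma_{ii}-\sum_{\alpha\in i}a_\alpha y_\alpha^{\mathsf T}\|\lesssim\chi$.
- **(G2)** For $i\ne j$ and $F\in\{X_i,\ X_i\otimes X_i,\ f_i^\beta,\ f_i^\beta X_i\}$, we have $|\operatorname{Cov}(F,X_j)|\lesssim\kappa r_ir_j$.
- **(G3)** $\|\Gamma^{\rm o}\|_{2\to2}\lesssim A^{-9}$ and $\|\Gamma^{\rm o}\|_{3/2\to3/2}\lesssim A^{-5}$.
- **(G4)** $|w_i^\beta|\lesssim r_i$. At $s=s_1$, moreover, $|w_i^\beta|\lesssim\chi r_i$.
- **(G5)** For every block $j$, $\ |(\Gamma^{\rm o}w^\beta)_j-\mathbf 1\{\beta\in j\}\kappa\omega_\beta y_\beta|\lesssim A^{-9}r_j$.
- **(G6)** If $s$ is in the core, then $\pi_\alpha\le1/\lambda$ for $\alpha\notin\mathcal B$, $\ \omega_\beta\ge c\rho$, and at least $c\rho$ blocks satisfy $\|\Gamma_{ii}\|\ge1/5$.

**Proposition 2 (Typical posterior structure).** There is a value of $(a,g)$ satisfying (5), and an event $\mathcal G$ of conditional probability $1-o(1)$, on which $\|\Gamma_{s_0}-\Gamma_\lambda\|\le1/\lambda$ and every window has these properties.

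(i) The times that are not good have measure at most $\lambda^{-100}$. Those of $s_1,\lambda,s_0$ that lie in the window are good.

(ii) At time $s_1+T$, $\ \sum_{\alpha\in\mathcal B}\operatorname{Var}(\sigma_\alpha)\le\lambda^{-100}$.

(iii) For each block, the times at which two labels have $\pi$-weight at least $A^{-2}$ have measure at most $1/A$.

**Proof.** We first show, averaging over $(a,g)$, that a fixed time in a fixed window is good outside negligible probability.

*Step 1: conditioning on decoded labels.* Modify the decoder so that it is told the true label whenever it adds a block. Each decision uses only information already examined. By induction, given that information and $Z$ up to time $s$, the remaining labels are independent with laws $\pi_i(s)$. Their mutual noises $\tilde g$ remain independent standard Gaussians.

Each proposed label is wrong with conditional probability at most $e^{-\ell}$. The two decoders therefore agree outside probability $ne^{-\ell}$. By Markov's inequality, outside negligible probability, the full posterior is within $\lambda^{-100}$ in total variation of its restriction to $\xi_S=\hat\xi_S$. This restriction is the posterior of Lemma 2. We may analyze the modified decoder and the restricted posterior, since $r_i\ge1/\lambda$ absorbs the resulting errors.

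*Step 2: counting blocks.* For a set $I$ of blocks, run the modified decoder with $I$ removed. Conditional on that run, the blocks in $I$ are independent copies of the experiment in Lemma 1, with $\gamma\le\kappa^2n=o(\lambda)$. Furthermore, $I\cap S=\varnothing$ exactly when none of these blocks reaches the decoding threshold at any stage of that run. In that case the two runs coincide.

Suppose that $F_i\in[0,1]$ is a function of the posterior path of block $i$, vanishes for $i\in S$, and has mean at most $\bar F$ in each such one-block experiment. Then $\mathbb E\prod_{i\in I}F_i\le\bar F^{|I|}$. Hence

$$\mathbb Ee^{\sum_iF_i}\le\mathbb E\prod_i(1+2F_i)\le e^{2n\bar F}. \tag{14}$$

An undecoded block has $\Lambda_{s_1}\le\ell$. By Lemma 1(d), it has $\Lambda_s\le5T$ outside negligible probability. The mean posterior mass of an observable set of labels equals the probability that it contains the true label. Lemma 1(a) therefore gives
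$$\mathbb E\sum_{\alpha\in i}\pi_\alpha\mathbf 1\{\pi_\alpha\ge e^{-x}\}\lesssim\frac{1+x}\lambda,\qquad\mathbb E\sum_{\alpha\in i\cap\mathcal B}\pi_\alpha\lesssim\frac1\lambda,$$
$$\mathbb E\sum_{\alpha\in i}\pi_\alpha^2\mathbf 1\{\pi_\alpha<1/\lambda\}\lesssim\lambda^{-2}.$$
The first and third bounds imply $\mathbb E|\pi_i|\lesssim1/\lambda$. Now (14) proves $\sum_ir_i\lesssim\rho$. It also proves (9), by a union bound over integers $x\le n$.

For a lower count, let $F_i$ indicate that $i\notin S$ and $\pi_i(\xi_i)\in[1/3,2/3]$ at time $s$. Posterior weights are martingales. A block thus reaches the decoding threshold and later has a weight in this interval with probability at most $3e^{-\ell}$. By Lemma 1(a), the one-block mean is $p_*+O(e^{-\ell})$, where $p_*=(\log4)/H$, uniformly in the other blocks' run. Consequently,
$$\Big|\mathbb E\prod_{i\in I}F_i-p_*^{|I|}\Big|\le Ce^{-\ell}|I|(2p_*)^{|I|-1}.$$
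Choose $x$ with $xnp_*=\ell/10$. Expanding the product gives
$$\mathbb E\prod_i(1-xF_i)\le e^{-\ell/10}+Cne^{-4\ell/5}.$$
Thus $\sum_iF_i\ge np_*/2\ge\rho/6$ outside negligible probability.

Suppose that $s$ is in the core. Lemma 1(d) gives
$$\mathbb E\sum_{\alpha\notin\mathcal B}\pi_\alpha^2\le2ne^{-6\ell+4(\ell+1)}.$$
By (6), outside negligible probability, none of the at most $n\lambda^4$ candidates in $\mathcal B\setminus\mathcal C$ has weight in $[1/3,2/3]$. The candidates just counted therefore lie in $\mathcal C$. Each has $|y_\alpha|\ge(1-\varepsilon)\pi_\alpha(1-\pi_\alpha)\ge1/5$. Together with the diagonal approximation proved next, this gives (G6).

*Step 3: covariances.* After centering, a function bounded by one has $[F]\le2|\pi_i|$, and $[\sigma_\alpha]\le2\pi_\alpha$. Apply Lemma 2 to $X_i$, $X_i\otimes X_i$, and $\sigma_\alpha$ for $\alpha\in\mathcal B$. Its failure probability permits a union bound over these functions. Similarly, $|g_{\alpha\beta}|\le\ell$ for all pairs in $\mathcal B$, outside negligible probability.

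Lemma 1(c), (10) and (11) now give (G1), (G2), and
$$\Gamma_{ij}=\kappa\sum_{\alpha\in i,\,\alpha'\in j}\tilde g_{\alpha\alpha'}y_\alpha y_{\alpha'}^{\mathsf T}+\widetilde O(\chi^3r_ir_j)\qquad(i\ne j),$$
$$w_i^\beta=\sum_{\alpha\in i\cap\mathcal C}\tilde g_{\alpha\beta}y_\alpha+\widetilde O(\chi r_i)\qquad(\beta\notin i).$$
For the functions involving $f_i^\beta$, these bounds follow by summing the estimates for the individual $\sigma_\alpha$. At $s_1$, the last Gaussian sum has second moment at most $4\lambda^{-4}$. This proves (G4).

A Gaussian series with symmetric $D\times D$ coefficients $E_j$ has norm above $x$ with probability at most $2D\exp(-x^2/(2\|\sum_jE_j^2\|))$ [18]. For the leading term of $\Gamma^{\rm o}$, the variance parameter is $\widetilde O(\kappa^2\rho)$. The remainder has norm $\widetilde O(\chi^3\rho)=\widetilde O(A^{-9})$. This proves the first part of (G3). By (G2), $\|\Gamma^{\rm o}\|_{1\to1}\lesssim A$, and Riesz–Thorin interpolation proves the second part.

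Finally, up to an error $\widetilde O(\chi^3\rho r_j)$, the vector $(\Gamma^{\rm o}w^\beta)_j$ equals
$$\kappa\sum_{i\ne j,\ \beta\notin i}\ \sum_{\alpha\in i\cap\mathcal C}\ \sum_{\alpha'\in i,\,\beta'\in j}\tilde g_{\alpha\beta}\tilde g_{\alpha'\beta'}\langle y_\alpha,y_{\alpha'}\rangle y_{\beta'}.$$
Only terms with $\alpha'=\alpha$ and $\beta'=\beta$ have nonzero mean. The mean is therefore $\mathbf 1\{\beta\in j\}\kappa\omega_\beta y_\beta$. The variance is at most $C\kappa^2|\pi_j|^2\sum_i|\pi_i|^4\lesssim\chi^2r_j^2$. Applying (8) proves (G5).

*Step 4: all windows.* Fubini's theorem and Markov's inequality give (i). Property (ii) follows from (6) and $|\mathcal B|\le ne^{6\ell}$. By Lemma 1(b), the expected measure in (iii), summed over all windows and blocks, is
$$\widetilde O\big(\lambda A^{-31}\cdot n\cdot A^4\lambda^{-2}\big)=\widetilde O(A^{-3}).$$
Thus (iii) fails with probability $o(1)$. The bound on $\Gamma_{s_0}-\Gamma_\lambda$ holds with probability $1-o(1)$, because $s_0-\lambda\le2\lambda\delta$ and $\Gamma$ has polynomially bounded derivatives. Averaging over $(a,g)$ completes the proof. ∎

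## 5. Global Error Amplification

Fix this value of $(a,g)$. Put $\Theta_s=\max_{\|v\|_\infty\le1}\langle v,\Gamma_sv\rangle$. Always $\Theta_s\le n^2$ and $\|\Gamma_su\|_1\le\Theta_s\|u\|_\infty$. At good times, (G1) and (G2) give

$$\Theta_s\lesssim A^{25},\qquad\sum_ir_i|u_i|\lesssim A^8\|u\|_{3/2}. \tag{15}$$

Choose the $A^{12}$ blocks with largest $\|\Gamma_{ii}\|$ at time $\lambda$. Let $v_i^\circ$ be a unit top eigenvector in each of them, and set $v_i^\circ=0$ elsewhere.

Call an adapted, absolutely continuous process $u$ on $[s_0,s_e]$ an *admissible perturbation* if

$$|u(s_0)-\Gamma_{s_0}v^\circ|\le\lambda^{-1/2},\qquad\dot u=\Gamma u+e,\qquad\|e\|_1\le A^{-31}\Theta_s\|u\|_\infty. \tag{16}$$

The filtration may include additional independent randomness. Define
$$U(s)=\max_{[s_0,s]}\|u\|_{3/2},\qquad V(s)=\max_{[s_0,s]}\|u\|_\infty.$$
On $\mathcal G$, (G1), (G3) and (G6) give, at time $s_0$,

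$$\langle v^\circ,\Gamma^{\rm d}u\rangle\ge cA^{12},\qquad1\le\|u\|_{3/2}\lesssim A^8,\qquad\sum_ir_i|u_i|\lesssim A^{12}. \tag{17}$$

For the last bound, the off-diagonal contribution is at most $\|r\|_2\|\Gamma^{\rm o}\||v^\circ|\lesssim A^9$.

In Sections 5.1 and 5.2, an admissible perturbation is fixed. All statements hold on $\mathcal G$, outside a further event of negligible probability. The integrands below are always bounded by $\lambda^{10}U$, or by $\lambda^{10}U^2$ for quadratic variations. Times that are not good therefore contribute less than the stated errors.

### 5.1. Two Martingale Estimates

Let $s_0\le s_a\le s_b\le s_e$, with $[s_a,s_b]$ inside a window. We use two kinds of test functions:

- $f_i=\langle v_i,X_i\rangle$, where $v$ is known at $s_a$ and $\phi_i:=|v_i|\le1$;
- $f_i=f_i^\beta$, with $\phi_i:=1$.

Put $w_i=\operatorname{Cov}(f_i,X_i)$ and $\Psi=\langle w,u\rangle$.

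**Lemma 3 (Test identity).** Outside probability $e^{-\ell^2/4}$,
$$\Big|\Psi(s_b)-\Psi(s_a)-\int_{s_a}^{s_b}\langle w,\Gamma^{\rm o}u\rangle\,ds\Big|\lesssim\sup_{[s_a,s_b]}\Big(\sum_i\phi_i^2|u_i|^2\Big)^{1/2}+A^{-3}U(s_b).$$

**Proof.** Bars denote posterior centering. By (2), the drift of $w_i$ is $-\sum_j\Gamma_{ij}\operatorname{Cov}(f_i,X_j)$. In $d\Psi$, its diagonal term cancels the diagonal term of $\dot u$. Thus
$$\begin{aligned}
d\Psi={}&\Big(\langle w,\Gamma^{\rm o}u+e\rangle-\sum_{i\ne j}\langle\Gamma_{ij}\operatorname{Cov}(f_i,X_j),u_i\rangle\Big)ds\\
&+\sum_{i,j}\operatorname{Cov}\big(\bar f_i\langle u_i,\bar X_i\rangle,X_j\big)\cdot dW_j.
\end{aligned}$$
By (G2), (15) and (16), the drift other than $\langle w,\Gamma^{\rm o}u\rangle$ is $\widetilde O(A^{-6}U)$.

In the coefficient of $dW_j$, the term $i=j$ is $\widetilde O(\phi_j|u_j|)$. By (G2) and (15), the remaining terms sum to $\widetilde O(\kappa r_jA^8U)$. Their Euclidean norm over $j$ is $\widetilde O(A^{-3}U)$.

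A continuous martingale starting at zero reaches absolute value $\ell\sqrt x$ with quadratic variation at most $x$ with probability at most $2e^{-\ell^2/2}$. By (16) and Gronwall's inequality, the quadratic variation here is at most $e^{\lambda^5}$. A union bound over dyadic $x\in[\lambda^{-2},2e^{\lambda^5}]$ finishes the proof. ∎

The first consequence is that a perturbation that stays spread over many blocks must move slowly.

**Lemma 4 (Spread perturbations).** We have $A^{12}\lesssim U(s_0+\ell)$. For $s\in[s_0,s_e-\ell]$ outside a set of measure $\lambda^{-50}$,

$$\|\dot u(s)\|_{3/2}\lesssim V(s+\ell)^{3/4}U(s+\ell)^{1/4}+A^{-3}U(s+\ell). \tag{18}$$

**Proof.** Use a linear test $v$ known at time $s$. Suppose that $q$ candidates in block $i$ satisfy $|\langle v_i,a_\alpha\rangle|>2\sqrt\varepsilon|v_i|$. Summing their codewords with suitable signs and using (5) gives $4\varepsilon q^2\le q+\varepsilon q^2$. Hence $q\le1/\varepsilon$.

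Apply (6) to these candidates. Outside negligible probability, the posterior variance of $\langle v_i,X_i\rangle$ at time $s+\ell$ is at most $C\varepsilon|v_i|^2$ for every $i$. Therefore

$$|\Psi(s+\ell)|\le CA^{-4}\|v\|_3U(s+\ell). \tag{19}$$

Choose $\|v\|_3=1$ so that $\Psi(s)=\|\Gamma^{\rm d}u(s)\|_{3/2}$. Since $|w_i|\le|v_i|$, (G3) bounds the integral in Lemma 3 by $\widetilde O(A^{-5}U(s+\ell))$. Hölder's inequality gives
$$\Big(\sum_i|v_i|^2|u_i|^2\Big)^{1/2}\le\|u\|_6\le\|u\|_\infty^{3/4}\|u\|_{3/2}^{1/4}.$$
Together with (16), (19) and (G3), this proves (18) at any fixed good time, outside negligible probability. Fubini's theorem gives the stated form.

For the first claim, take $s=s_0$ and $v=v^\circ$, so that $\|v\|_3=A^4$. By (G2) and (15),
$$|\langle w,\Gamma^{\rm o}u\rangle|\lesssim A^{12}\kappa A^8U=A^{-3}U.$$
Lemma 3 and (19) give $\Psi(s_0)\lesssim U(s_0+\ell)$. Now use (17). ∎

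The second consequence is that a large change in one block forces a larger perturbation soon afterward.

**Lemma 5 (Concentrated perturbations).** Consider a window ending by $s_e$, and put $\bar U=U(s_1+T)$. For $s,s'\ge s_0$ in its core,
$$\|u(s')-u(s)\|_\infty\lesssim A^{-1/2}\sqrt{\bar U(\bar U+A^{12})}.$$

**Proof.** Put $s_a=\max(s_0,s_1)$ and $s_b=s_1+T$. Apply Lemma 3 simultaneously to all $\beta\in\mathcal B$. Fix one such $\beta$, in block $j$, and write $\zeta_\beta=\langle y_\beta,u_j\rangle$.

By Proposition 2(ii), $|\Psi(s_b)|\le\bar U$. By (G4), (15) and (17), $|\Psi(s_a)|\lesssim\bar U+A^{12}$. By (G5),
$$\langle w^\beta,\Gamma^{\rm o}u\rangle=\kappa\omega_\beta\zeta_\beta+\widetilde O(\bar U/A).$$
Hence

$$\Big|\int_{s_a}^{s_b}\kappa\omega_\beta\zeta_\beta\,ds\Big|\lesssim\bar U+A^{12}. \tag{20}$$

We next rule out cancellation in this integral. Put $z=\langle a_\beta,u_j\rangle$ and $D=\pi_\beta(1-\pi_\beta)$. By (5), (G1), (G3) and (16), $\dot z=\zeta_\beta+\widetilde O(\bar U/A)$. Also,
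$$\zeta_\beta-Dz=-\pi_\beta\Big\langle\sum_{\alpha\in j,\ \alpha\ne\beta}\pi_\alpha a_\alpha,\ u_j\Big\rangle.$$
If at most one label has weight at least $A^{-2}$, the right side is $O(\bar U/A)$. Indeed, either $\pi_\beta<A^{-2}$, or the displayed sum has squared norm at most $A^{-2}+\varepsilon$. Proposition 2(iii) therefore gives
$$E:=\int_{s_a}^{s_b}\big(|\dot z-Dz|+|\zeta_\beta-Dz|\big)\,ds\lesssim\bar U/A.$$

Because $D\ge0$, the function $z$ cannot change sign after $|z|$ has exceeded $2E$. For one choice of sign, $\pm z\ge-2E$ throughout the interval. The negative part of $\pm\zeta_\beta$ then has integral $\widetilde O(\bar U/A)$.

At good times, $\kappa\omega_\beta\lesssim A$. At good times in the core, $\kappa\omega_\beta\ge cA$. Thus (20) yields

$$\int_s^{s'}|\zeta_\beta|\lesssim(\bar U+A^{12})/A\qquad(s\le s'). \tag{21}$$

By (G6), this also holds for $\beta\notin\mathcal B$.

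Put $I_\beta=\int_s^{s'}\zeta_\beta$. For every block $j$, we have $\sum_{\beta\in j}|I_\beta|\le2\bar U$ and
$$u_j(s')-u_j(s)=\sum_{\beta\in j}a_\beta I_\beta+\widetilde O(\bar U/A).$$
By (5), the sum has squared norm at most $2\bar U\max_\beta|I_\beta|+4\varepsilon\bar U^2$. Substituting (21) proves the claim. ∎

### 5.2. Exponential Growth

**Proposition 3 (Growth of admissible perturbations).** For all $s_0\le s\le s'\le s_e$,
$$U(s')\ge e^{(s'-s)/T-3}\,U(s).$$

**Proof.** Let $s_*$ maximize $U(s)e^{-s/T}$ on $[s_0,s']$. It suffices to prove $s_*\ge s'-3T$.

Suppose otherwise, and put $U_*=U(s_*)$. Then $U(s)\le U_*e^{(s-s_*)/T}$ throughout $[s_0,s']$. The first part of Lemma 4 gives $A^{12}\lesssim U_*$.

Sum Lemma 5 over the successive cores that cover $[s_0,s_*+\ell]$. The bounds form a geometric series with ratio $e^{-1/(2T)}$, and $T\lesssim1$. Using (17),
$$V(s_*+\ell)\lesssim A^8+A^{-1/2}U_*\lesssim A^{-1/2}U_*.$$
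Now integrate (18) from $s_0$ to $s_*$. The same exponential bound on $U$ gives
$$U_*\lesssim A^8+A^{-3/8}U_*+A^{-3}U_*\lesssim A^{-3/8}U_*.$$
The implicit power of $\ell$ is independent of $K$. Since $A=\ell^K$, this is a contradiction for sufficiently large $K$. ∎

### 5.3. The Sharp Exponent

Given a large dimension $d$, choose the largest $\lambda$ with $\lambda^2A^{214}\le d$. Concatenate $A^{173}$ independent copies of $\sqrt\lambda X$, where $X\sim\mu$, and pad with zero coordinates. This is possible because $nk=\lambda^2A^{41}$.

Call the resulting law $p_0^{(d)}$. It is finitely supported, and it belongs to $\mathcal P_d$ because $\lambda\le k$. In each copy, the substitution
$$s=\frac\lambda{1-\tau},\qquad Z_s=\frac{\sqrt\lambda\,Y_\tau}{1-\tau}$$
turns (1) into the process of Section 4 on $[\lambda,2\lambda]$.

**Theorem 2 (Sharp stability exponent).** For every $p_0\in\mathcal P_d$ and $\eta\in(0,1)$,
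$$\mathbb P\big(\|J\|\le e^{\sqrt d/\eta}\big)\ge1-\eta.$$
There is an absolute constant $C_0$ such that, for $p_0^{(d)}$,
$$\mathbb P\Big(\|J\|\ge\exp\frac{\sqrt d}{(\log d)^{C_0}}\Big)\longrightarrow1.$$

**Proof.** The first statement follows from Proposition 1 and Markov's inequality.

For the second, apply Proposition 3 in one copy, with $e=0$ and $u(s_0)=\Gamma_{s_0}v^\circ$. With probability $1-o(1)$, the derivative of the $Z$-flow from $s_0$ to $s_e$ has norm at least $n^{-1/6}e^{-4}\delta^{-10}$. On the remaining time intervals, all singular values of the derivative are at least one. Finally, $\log(1/\delta)\ge\sqrt d/(\log d)^C$. ∎

A large derivative alone does not show that numerical solutions separate by a visible amount. The next theorem provides that step.

**Theorem 3 (Pathwise step complexity).** There is an absolute constant $C_0$ with the following property. For $p_0^{(d)}$, fix any deterministic times $\tau_1,\dots,\tau_N$ with
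$$N\le\exp\big(\sqrt d/(\log d)^{C_0}\big).$$
Let $\widehat Y$ be any measurable function of $Y_0,B_{\tau_1},\dots,B_{\tau_N}$ and independent randomness. Then, uniformly over these choices,
$$\mathbb P\big(|\widehat Y-Y_{1/2}|\le d^{1/5}\big)\longrightarrow0.$$
Consequently, for every tolerance in $[e^{-\sqrt d},d^{1/5}]$, the worst-case number of steps over $\mathcal P_d$ needed for success probability $0.9$ is $\exp(d^{1/2+o(1)})$. This holds for the best method of the stated form, and for the fixed-point-corrected scheme with any $M$.

**Proof.** We may assume $N\le1/\delta$. First work in a single copy.

*Step 1: two indistinguishable paths.* The interval $[0,\delta]$ contains an open subinterval of length $\delta^2/2$ with no observation time. Let $\psi$ be the nonnegative symmetric tent function on it, normalized by $\int\dot\psi^2=1$. Then $\int\psi=c\delta^3$. Put
$$\hat v=v^\circ/|v^\circ|,\qquad\vartheta=\int\dot\psi\,\langle\hat v,dB\rangle.$$
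The vector $\hat v$ is determined by $Y_0$. The variable $\vartheta$ is standard Gaussian and independent of $(Y_0,B-\vartheta\psi\hat v)$.

Replace $\vartheta$ by an independent copy $\vartheta'$, and let $Y'$ be the resulting solution. The two solutions are conditionally i.i.d. given $(Y_0,B-\vartheta\psi\hat v)$. This pair determines all the observations.

The derivatives of $b$ have polynomial bounds along these paths, with probability $1-o(1)$. Also $\nabla b(Y_0,1)=\lambda\Gamma_\lambda-I$. The integral equation for the difference gives
$$Y'_\delta-Y_\delta=(\vartheta'-\vartheta)\Big(\int\psi\Big)\big[(\lambda\Gamma_\lambda-I)\hat v+O(\delta^{1/3})\big].$$
Therefore $u=Z'-Z$ satisfies, with probability $1-o(1)$,

$$u(s_0)=\varsigma(\Gamma_{s_0}v^\circ+e_0),\qquad\delta^4\le|\varsigma|\le\delta^2,\qquad|e_0|\le\lambda^{-1/2}. \tag{22}$$

After $s_0$, the two solutions have the same noise.

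*Step 2: nonlinear growth.* While $\|u\|_1\le A^{-32}$, (3) and Cauchy–Schwarz give
$$\|m_s(Z+u)-m_s(Z)-\Gamma_su\|_1\le3\|u\|_1\Theta_s\|u\|_\infty.$$
Let $\theta\ge s_0$ be the first time at which $\|u\|_1=A^{-32}$. If we continue $u$ by the linear equation after $\theta$, then $u/\varsigma$ is admissible. On the event where (22) fails, we may use any admissible process instead. Proposition 3 and (22) imply $\theta<s_e$ with probability $1-o(1)$.

Before $\theta$, we have $\|\dot u\|_1\le2\Theta_sU$. By (15) and Proposition 3,
$$A^{-32}\lesssim\delta+A^{25}U(\theta).$$
Hence $A^{-57}\lesssim U(\theta)$.

Put $\theta_1=\max(s_0,\theta-4T)$. Proposition 3, or (22) if $\theta_1=s_0$, gives $U(\theta_1)\le U(\theta)/e$. Thus some increment $x$ of $u$ within $[\theta_1,\theta]$ has $\|x\|_{3/2}\ge U(\theta)/2$ and $\|x\|_1\le1$. Since $\|x\|_{3/2}^3\le\|x\|_1^2\|x\|_\infty$, at some time before $s_e$ we have
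$$\|m_s(Z'_s)-m_s(Z_s)\|_\infty\ge\varpi:=A^{-172}.$$

*Step 3: separation.* Return to the unmodified difference $u=Z'-Z$. Let $\theta'\ge s_0$ be the first time at which the last inequality holds. On $\{\theta'\le s_e\}$, choose a unit vector $v$ supported in one block such that $\langle v,\dot u(\theta')\rangle\ge\varpi$.

By (2), $\langle v,\dot u\rangle$ is subsequently a martingale bounded by $2$. Hence $\langle v,u(2\lambda)-u(\theta')\rangle$ has conditional mean at least $\lambda\varpi/2$ and is at most $2\lambda$. It is at least $\lambda\varpi/4$ with conditional probability at least $\varpi/8$. Since $|u|$ is nondecreasing,
$$\mathbb P\big(|Y'_{1/2}-Y_{1/2}|\ge\sqrt\lambda\,\varpi/16\big)\ge\varpi/9.$$

Perform this construction independently in all $A^{173}$ copies. With probability at least $1-e^{-A/9}$, the endpoints are at distance at least $\sqrt\lambda\,\varpi/16=d^{1/4-o(1)}>2d^{1/5}$.

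If $\widehat Y$ succeeds with probability $q$, then conditional independence and Jensen's inequality show that it succeeds for both endpoints with probability at least $q^2$. Hence $q^2\le e^{-A/9}$. Corollary 1 supplies the matching upper bound. ∎

## 6. Discussion and Scope

The method in Theorem 3 may know the data law and use unlimited computation. Exact implicit solves, damping, and adaptive choices of $M$ are all covered. The obstruction is the information missing between the Brownian observation times. Adaptively chosen observation times and additional Brownian integrals are not covered.

The lower bounds concern the sensitivity of the flow and the error relative to the exact path. They give no lower bound on distributional error. They also give none on the particular gap between the $M$-correction chain and the fully implicit chain.

The hard law has exponentially many atoms, and the logarithmic exponent $C_0$ is large. The results identify the best asymptotic bound valid for all bounded data. They do not predict the behavior of a trained network. The proof uses the martingale property of the posterior mean and does not apply to the probability-flow ODE.

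## 7. Conclusions

For exact scores and data of norm at most $\sqrt d$, halving the noise variance from $1$ to $1/2$ amplifies errors on typical paths by $\exp(d^{1/2+o(1)})$ in the worst case. The global Lipschitz estimate therefore has the wrong dimension exponent, but no polynomial stability estimate can replace it. The same quantity is the worst-case number of predetermined steps needed to follow the reverse SDE, however accurately each implicit step is solved.
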